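# The Exact Order of Memory in Continuous-Time Risk-Sensitive Control, with Application to Shortfall Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie (2025) showed that an optimal policy for an entropy-regularized optimized certainty equivalent (OCE) of a controlled diffusion need only remember one real number, the reward accumulated so far. We determine how far this memory can be compressed. For drift control with nondegenerate additive noise and a smooth state-dependent running reward, every instance obeys a dichotomy: either a memoryless policy is optimal, or the best policy with $M$ memory states loses exactly order $M^{-4/3}$. The exponent is the same for all OCEs and in all dimensions. The main step is a lower bound: no $M$-state machine can track the accumulated reward to accuracy $o(M^{-2/3})$ with nonvanishing probability. We also construct a CVaR problem with a noiseless controlled coordinate in which the loss rises to exactly order $M^{-2/3}$.

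## 1 Introduction

A risk-sensitive agent generally acts differently after gains than after losses, so its policy needs memory. The usual remedy is to append the accumulated reward to the state (Bäuerle and Ott, 2011). Xie (2025, Proposition 3.1) established this reduction for controlled diffusions with an entropy-regularized OCE objective, and built a q-learning algorithm on it. One of the two added coordinates is a deterministic discount. The other is a real number that changes at every instant. A finite controller must round it repeatedly, and these errors accumulate.

Earlier work on finite memory is set in discrete time. Bastani et al. (2022) and Wang et al. (2023) discretize the rewards, with error bounds that grow with the number of steps and so do not survive the continuous-time limit. Křetínský and Meggendorfer (2018) study the memory needed for CVaR in finite models. Kutay et al. (2026) bound the loss of finite-state controllers from below, using what the memory can hold at a given time. For streams of independent samples, Braverman et al. (2020) and Wu et al. (2026) show that computing an answer can take more memory than storing it. Altmeyer (2021) gives optimal rates for estimating additive functionals of diffusions when observations, rather than memory, are limited.

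We prove matching upper and lower bounds in continuous time. They hold for each fixed instance in our class and allow arbitrarily frequent memory updates. Unless memory is useless, an $\varepsilon$-optimal policy needs $\frac34\log_2(1/\varepsilon)+O(1)$ bits, and this many suffice. Counting what the memory can hold at one time would suggest $\frac12\log_2(1/\varepsilon)$ bits. To our knowledge, this is the first sharp memory bound for risk-sensitive control of diffusions.

## 2 Problem Formulation

We use the objective of Xie (2025) with the exploratory dynamics of Wang et al. (2020):
$$
dX_s=\mu^\pi_s\,ds+\sigma\,dW^\pi_s,\qquad \mu_s^\pi=\int_{\mathcal A}\mu(s,X_s,a)\pi_s(a)\,da,\qquad X_0=x_0\in\mathbb R^d. \tag{1}
$$
The equation is understood weakly. Under a reference measure $\mathbb P$, we have $X=x_0+\sigma W$, and $\Theta$ is an arbitrary random seed independent of $W$. A *policy* is a process $\pi_s$ of densities on $\mathcal A$, progressively measurable for the filtration generated by $\Theta$ and $X$. Girsanov's theorem gives the measure $\mathbb P^\pi$ under which (1) holds.

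Fix $\delta\ge0$ and $\tau>0$, and put $f(s,x)=e^{-\delta s}r(s,x)$ and $\tau_s=\tau e^{-\delta s}$. The accumulated and total rewards are
$$
Y_t=\int_0^t f(s,X_s)\,ds,\qquad Z=Y_T+e^{-\delta T}h(X_T).
$$
With $\operatorname{OCE}^\pi_\varphi(Z)=\sup_{b\in\mathbb R}\{b+\mathbb E^\pi\varphi(Z-b)\}$, the objective is
$$
J_0^\pi=\operatorname{OCE}^\pi_\varphi(Z)-\mathbb E^\pi\int_0^T\tau_s\int_{\mathcal A}\pi_s\log\pi_s\,da\,ds,\qquad J_0^*=\sup_\pi J_0^\pi. \tag{2}
$$

Except in Section 5, we assume the following.

- **(A1)** The set $\mathcal A$ is Borel with finite positive volume. The functions $\mu$ and $h$ are bounded and Borel. The matrix $\sigma$ is constant and invertible.
- **(A2)** The reward $r(s,x)$ is bounded and continuous. Its gradient $\nabla_xr$ is bounded, Lipschitz in $(s,x)$, and nonzero almost everywhere.
- **(A3)** The utility $\varphi:\mathbb R\to\mathbb R$ is concave, with $\varphi(0)=0$ and $\varphi(z)\le z$.

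Condition (A3) is the usual normalization. It covers exponential utility, mean-variance, and CVaR at level $\beta\in(0,1)$, for which $\varphi(z)=\min\{z,0\}/\beta$. No differentiability of $\varphi$, $h$, $\mu$ or the value function is assumed. Controlled or state-dependent volatility and action-dependent running rewards are outside our scope.

## 3 Compressing the Augmented State

### 3.1 Finite-state policies

**Definition 3.1.** An *$M$-state memory* is a progressively measurable process $m_t\in\{1,\dots,M\}$ such that $m_0$ is a function of $\Theta$ and, for all $s<t$,
$$
m_t=F_{s,t}\big(m_s,(X_u)_{s\le u\le t},\Theta\big)\quad\text{a.s.}
$$
for some measurable map $F_{s,t}$. An *$M$-state policy* has the form $\pi_t=\pi(\cdot\mid t,X_t,m_t,\Theta)$. The cost of having only $M$ states is
$$
\mathcal R_M=J_0^*-\sup\{J_0^\pi:\pi\text{ is an }M\text{-state policy}\}.
$$

The clock, the exact current state, the seed and all computation are free. Only information about the past trajectory is charged.

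### 3.2 A dichotomy

**Theorem 3.1.** *For every instance satisfying (A1)–(A3), exactly one of the following holds.*

1. *Some policy of the form $\pi(\cdot\mid t,X_t)$ is optimal.*
2. *There are constants $0<c\le C<\infty$, depending on the instance, such that*
$$
cM^{-4/3}\le\mathcal R_M\le CM^{-4/3}\qquad\text{for all }M\ge1.
$$

In particular, if any finite memory attains the optimum, or even if $\liminf_M M^{4/3}\mathcal R_M=0$, then no memory is needed at all.

### 3.3 When memory is unnecessary

If the control can act in every direction, the first alternative occurs only when the problem is effectively risk-neutral.

**Proposition 3.2.** *Suppose also that $h$ is continuous and that, for almost every $(s,x)$, the covariance matrix of $\mu(s,x,a)$ under the uniform law on $\mathcal A$ is nonsingular. Then the first alternative holds if and only if $\operatorname{OCE}_\varphi^\pi(Z)=\mathbb E^\pi Z$ for every policy $\pi$. In particular, $\mathcal R_M\asymp M^{-4/3}$ whenever $\varphi(z)<z$ for all $z\ne0$.*

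The last condition holds for CVaR, mean-variance and exponential utility. The exponential criterion needs no memory without regularization, because past rewards factor out. In (2) the entropy lies outside the utility, and this factorization fails.

## 4 Finite-State Reward Tracking

The loss of a policy is governed by its Kullback–Leibler divergence from an optimal Gibbs policy (Appendix A). It therefore behaves like the square of the error in tracking $Y$. This section determines that error. Proofs for Sections 3 and 4 are in Appendix C.

### 4.1 Lower bound

**Theorem 4.1.** *For every $L\in(0,T]$ and $\kappa>0$ there is $c>0$ such that, for every $M\ge1$, every $M$-state memory and every measurable $\hat y$,*
$$
\mathbb P\big(|Y_L-\hat y(X_L,m_L,\Theta)|\le cM^{-2/3}\big)\le\kappa .
$$

Since $Y_L$ is bounded, $M$ states could store it to accuracy $O(1/M)$. The obstruction lies in computing it online.

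The idea is as follows. During a window of length $\Delta$, the reward fluctuates by $\Delta^{3/2}$ in a way that the endpoints do not reveal. Errors in different windows add like independent variables, so a final accuracy $\varepsilon$ requires accuracy about $\varepsilon\sqrt\Delta$ on a typical window. This is a real constraint at every scale $\Delta\gg\varepsilon$. A given memory value can satisfy all these constraints only on an event of probability about $\varepsilon^{3/2}$.

### 4.2 Algorithm

A counter with classical randomized rounding attains this accuracy.

**Algorithm 1** (for $M\ge32$).

1. Set $K=T\|r\|_\infty+\|h\|_\infty$, $N=\lceil M^{2/3}\rceil$, $\ell=8K/M$ and $t_k=kT/N$. Start the counter $\hat Y$ at zero.
2. At each time $t_k$ with $0\le k<N$, compute $\eta_k=\mathbb E[Y_{t_{k+1}}-Y_{t_k}\mid X_{t_k}]$ under $\mathbb P$.
3. Draw an independent uniform $U_k\in[0,1)$ from the seed, and add $\ell\lfloor\eta_k/\ell+U_k\rfloor$ to $\hat Y$.

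**Proposition 4.2.** *The counter is an $M$-state memory. For every $q\ge2$,*
$$
\Big\|\sup_{t\le T}|Y_t-\hat Y_t|\Big\|_{L^q(\mathbb P)}\le C_qM^{-2/3}.
$$

Substituting $\hat Y$ for $Y$ in the optimal augmented policy gives the upper bound in Theorem 3.1.

## 5 Application to Shortfall Control

The model of Xie (2025) also allows controlled coordinates without noise. There the cost of finite memory can be much larger.

Let $T=2$, $\delta=0$ and $\mathcal A=[0,1]$, and let $X$ be an uncontrolled scalar Brownian motion. During $[0,1]$ the agent receives income at rate $\eta\sin X_s$. During $[1,2]$ it fills a noiseless account at rate $a$, and the balance is paid as the terminal reward. Thus
$$
Z=Y_1+U,\qquad Y_1=\eta\int_0^1\sin X_s\,ds,\qquad U=\int_1^2\!\!\int_0^1a\,\pi_s(a)\,da\,ds .
$$
We restrict memory only up to time 1, which strengthens the lower bound. Afterwards the policy may use $m_1$, $\Theta$ and the whole path of $X$ since time 1.

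**Proposition 5.1.** *For CVaR at any level $\beta\in(0,1)$ and any $\tau>0$, there is $\eta>0$ for which $\mathcal R_M\asymp M^{-2/3}$.*

The proof is in Appendix B. Table 1 collects the results.

*Table 1: Memory required for loss at most $\varepsilon$.*

| Setting | $\mathcal R_M$ | Number of states |
|---|---|---|
| (A1)–(A3), first alternative | $0$ | $1$ |
| (A1)–(A3), every other instance | $\asymp M^{-4/3}$ | $\asymp\varepsilon^{-3/4}$ |
| CVaR with a noiseless account | $\asymp M^{-2/3}$ | $\asymp\varepsilon^{-3/2}$ |

## Appendix A. Theory of the Augmented Problem

**Notation.** Replacing $X$ by $\sigma^{-1}X$, we take $\sigma=I$. Constants $C$ may change from line to line, but never depend on $M$, the memory or the policy. Unmarked expectations and norms refer to $\mathbb P$.

Suppose $\mathbb Q$ gives $X$ a drift bounded by $\|\mu\|_\infty$. Its Girsanov density and the reciprocal have uniformly bounded moments of each order. By Cauchy–Schwarz, for $\xi\ge0$,
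$$
\mathbb E^{\mathbb Q}\xi\le C(\mathbb E\xi^2)^{1/2},\qquad \mathbb E\xi\le C(\mathbb E^{\mathbb Q}\xi^2)^{1/2}. \tag{3}
$$

We have $|Z|\le K$, with $K$ as in Algorithm 1. By (A3), the concave function $b\mapsto b+\varphi(z-b)$ is maximal at $b=z$. Hence the supremum defining the OCE is attained in $[-K,K]$. Continuing $\varphi$ affinely outside $[-2K,2K]$, we may assume that it is Lipschitz.

### A.1 Backward equation and loss identity

This subsection is a standard verification argument; see El Karoui et al. (1997) and, for q-learning, Asero et al. (2026). Define
$$
H(s,x,p)=\tau_s\log\int_{\mathcal A}e^{p\cdot\mu(s,x,a)/\tau_s}\,da,\qquad
\Gamma_{s,x}(p)(a)=e^{(p\cdot\mu(s,x,a)-H(s,x,p))/\tau_s}.
$$
Under the density $\Gamma_{s,x}(p)$, the mean of $\mu$ is $\nabla_pH$ and its covariance is $\tau_s\nabla_p^2H$. Both derivatives are therefore bounded. Suppressing $(s,x)$,
$$
\tau_s\operatorname{KL}(\Gamma(p')\,\|\,\Gamma(p))=H(p)-H(p')-\nabla_pH(p')\cdot(p-p')\le C|p-p'|^2. \tag{4}
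$$
Adding this identity to the one with $p$ and $p'$ exchanged shows that $\nabla_pH(p)=\nabla_pH(p')$ implies $\Gamma(p)=\Gamma(p')$.

For $y\in\mathbb R$, let $(V^y,p^y)$ be the unique square-integrable solution of the Lipschitz backward SDE
$$
V_t^y=\varphi(y+Z)+\int_t^TH(s,X_s,p_s^y)\,ds-\int_t^Tp_s^y\cdot dX_s. \tag{5}
$$
Put
$$
\Phi(b)=b+V_0^{-b},\qquad \mathcal D(\pi,b)=\mathbb E^\pi\int_0^T\tau_s\operatorname{KL}\big(\pi_s\,\|\,\Gamma_{s,X_s}(p_s^{-b})\big)\,ds .
$$
By (3) and the Burkholder–Davis–Gundy (BDG) inequality, $\int p^y\cdot dW^\pi$ is a $\mathbb P^\pi$-martingale. Taking expectations in (5) gives
$$
b+\mathbb E^\pi\varphi(Z-b)-\mathbb E^\pi\int_0^T\tau_s\int\pi_s\log\pi_s\,da\,ds=\Phi(b)-\mathcal D(\pi,b).
$$
For each $b$, the Gibbs policy $\Gamma_{s,X_s}(p_s^{-b})$ has $\mathcal D=0$. Consequently,
$$
J_0^\pi=\max_{|b|\le K}\{\Phi(b)-\mathcal D(\pi,b)\},\qquad J_0^*=\max_{|b|\le K}\Phi(b). \tag{6}
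$$
The last maximum is attained by the next lemma. Let $\mathcal B$ be its set of maximizers.

### A.2 Dependence on the accumulated reward

**Lemma A.1.** *The function $\Phi$ is Lipschitz. There is a Borel function $g(s,x,y)$, locally absolutely continuous in $y$, such that for every $y$,*
$$
p_s^y=g(s,X_s,y+Y_s)\qquad ds\otimes\mathbb P\text{-a.e.}
$$
*Moreover, for almost every $y$,*
$$
\Big\|\int_0^T|\partial_yg(s,X_s,y+Y_s)|^2\,ds\Big\|_4\le C. \tag{7}
$$

*Proof.* Write $H(p_s^y)-H(p_s^{y'})=\lambda_s\cdot(p_s^y-p_s^{y'})$ with $|\lambda_s|\le\|\mu\|_\infty$. Under the measure giving $X$ the drift $\lambda$, the process $V^y-V^{y'}$ is a martingale with integrand $p^y-p^{y'}$. Its terminal value is bounded by $C|y-y'|$, so $\Phi$ is Lipschitz. BDG and (3) give
$$
\Big\|\int_0^T|p_s^y-p_s^{y'}|^2\,ds\Big\|_4\le C|y-y'|^2. \tag{8}
$$

Thus $y\mapsto p^y$ is Lipschitz into the Hilbert space $L^2(ds\otimes\mathbb P)$. It is differentiable almost everywhere and is the integral of its derivative $\dot p^y$, which we choose jointly measurable. Fatou's lemma along almost everywhere convergent difference quotients shows, by (8), that $\|\int_0^T|\dot p^y_s|^2ds\|_4\le C$ for almost every $y$. We use the versions $p^y=p^0+\int_0^y\dot p^z\,dz$. For almost every $(s,\omega)$, these are locally absolutely continuous in $y$.

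We next apply Theorem 4.1 of El Karoui et al. (1997). It concerns a Lipschitz forward SDE and a backward SDE with Lipschitz driver, whose data are Borel functions of time and the forward state with polynomial growth. It states that the martingale integrand is a Borel function of time and the forward state, the same for all initial states. For the forward process $(X_s,y+Y_s)$, this gives $p_s^y=g_0(s,X_s,y+Y_s)$ almost everywhere, for each $y$.

By Fubini's theorem and the positivity of the density of $X_s$, the function $g_0(s,x,\cdot)$ has a locally absolutely continuous representative for almost every $(s,x)$. Let $g(s,x,\cdot)$ be that representative, obtained as a limit of local averages, and set $g=0$ on the exceptional set. For almost every $(s,\omega)$, the continuous functions $y\mapsto p_s^y$ and $y\mapsto g(s,X_s,y+Y_s)$ coincide. Their derivatives agree almost everywhere, which proves (7). ∎

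### A.3 Range of the accumulated reward

For a continuous path $w$, write $Y_s(w)=\int_0^sf(u,w_u)\,du$. The range of this functional is a bounded interval, nondegenerate for $s>0$ by (A2). Let $I_s$ be its interior. Its endpoints are continuous in $s$. Because $f$ is bounded, prescribing $w_0$ and $w_s$ does not change the closure of the range.

**Lemma A.2.** *Let $\varrho$ be the density of the absolutely continuous part of the image of $ds\otimes\mathbb P$ under $(s,X_s,Y_s)$. Then $\varrho(s,x,y)>0$ almost everywhere on $\{y\in I_s\}$.*

*Proof.* It suffices to show that, for the Brownian bridge $\omega$ from $x_0$ to $x$ on $[0,s]$, the law of $Y_s(\omega)$ charges every Borel set $A\subset I_s$ of positive length. We may assume $A\subset[y_0,y_1]\subset I_s$.

Choose smooth paths $w^0,w^1$ from $x_0$ to $x$ with $Y_s(w^0)<y_0$ and $Y_s(w^1)>y_1$. With positive probability, $\omega$ is so close to $w^0$ that the range of
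$$
[0,1]\ni\lambda\longmapsto Y_s\big(\omega+\lambda(w^1-w^0)\big)
$$
contains $[y_0,y_1]$. This map is Lipschitz, so the preimage of $A$ then has positive length. By Fubini's theorem, $\mathbb P(Y_s(\omega+\lambda(w^1-w^0))\in A)>0$ for some $\lambda$. The Cameron–Martin theorem gives $\mathbb P(Y_s(\omega)\in A)>0$. ∎

## Appendix B. Details on Shortfall Control

*Proof of Proposition 5.1.* Define
$$
\Psi(w)=\tau\sup_{\lambda\in\mathbb R}\Big\{\lambda w-\log\int_0^1e^{\lambda a}\,da\Big\},\qquad 0<w<1.
$$
This is the minimum of $\tau\int\pi\log\pi$ over densities with mean $w$, attained by an exponential tilt of the uniform density. It is smooth, convex and nonnegative, and $\Psi'$ is an increasing bijection onto $\mathbb R$.

Let $\Psi'(w_0)=1$. Since $1<1/\beta$, we can choose $\eta,\kappa>0$ such that
$$
\kappa\le\Psi'\le1/\beta-\kappa\quad\text{on }[w_0-2\eta,w_0+2\eta]\subset(0,1).
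$$
As $|Y_1|\le\eta$, there is $b^*\in[w_0-\eta,w_0+\eta]$ for which $\zeta=\Psi'(b^*-Y_1)$ has mean one. The bounds on $\zeta$ and the convexity of $\Psi$ give
$$
\varphi(z)\le\zeta z-\kappa|z|,\qquad \Psi(U)\ge\Psi(b^*-Y_1)+\zeta(Y_1+U-b^*).
$$
By Jensen's inequality, the entropy term of any policy is at most $-\mathbb E\Psi(U)$. Combining these inequalities with $\mathbb E\zeta=1$,
$$
J_0^\pi\le b^*-\mathbb E\Psi(b^*-Y_1)-\kappa\inf_b\mathbb E|Y_1+U-b|. \tag{9}
$$
The policy that is uniform until time 1, and then uses the tilt with mean $b^*-Y_1$, has value $b^*-\mathbb E\Psi(b^*-Y_1)$. This value is therefore $J_0^*$.

For an $M$-state policy, $b-U$ is a function of $X_1$, $m_1$, $\Theta$ and the increments of $X$ after time 1. Absorb those increments into the seed. Theorem 4.1 on $[0,1]$ gives $\mathbb E|Y_1+U-b|\ge cM^{-2/3}$ uniformly in $b$, and (9) yields the lower bound.

For the upper bound, run Algorithm 1 on $[0,1]$ and freeze the counter. Clip its value to $[-\eta,\eta]$, call the result $\hat Y$, and use the tilt with mean $b^*-\hat Y$. Evaluating the OCE at $b^*$ bounds the loss by $(2/\beta)\mathbb E|Y_1-\hat Y|\le CM^{-2/3}$. The values $M<32$ are covered by the uniform policy and a larger $C$. ∎

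## Appendix C. Proofs

### C.1 Proof of Theorem 4.1

We first bound the probability of hitting a sequence of adaptively chosen targets. The argument is a discrete form of the parametrix bound for densities. What matters is that the constant does not grow with the number of targets.

**Lemma C.1.** *Let $\mathcal H_0\subset\dots\subset\mathcal H_n$ be $\sigma$-fields. Suppose that, given $\mathcal H_j$, the variable $G$ is Gaussian with deterministic variance $\sigma_j^2>0$. Let $c_j$ be $\mathcal H_j$-measurable, and let $w_j>0$ be constants with $\sum_{j=1}^n(w_{j-1}+w_j)/\sigma_j\le\Lambda$. Then*
$$
\mathbb P(|G-c_j|\le w_j\text{ for all }j)\le C_\Lambda\,w_n/\sigma_0 .
$$

*Proof.* Set $\tilde c_0=c_0$, and let $\tilde c_j-\tilde c_{j-1}$ be $c_j-c_{j-1}$ clipped to absolute value at most $w_{j-1}+w_j$. On the event in question no clipping occurs, so $|G-\tilde c_n|\le w_n$.

Let $\gamma_\sigma$ be the $N(0,\sigma^2)$ density and $G_j=\mathbb E[G\mid\mathcal H_j]$. Conditioning on $\mathcal H_j$ shows that $G-\tilde c_j$ and $G-\tilde c_{j-1}$ have the continuous densities
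$$
d_j(z)=\mathbb E\gamma_{\sigma_j}(z+\tilde c_j-G_j),\qquad d_{j-1}(z)=\mathbb E\gamma_{\sigma_j}(z+\tilde c_{j-1}-G_j).
$$
For $|v|\le\Lambda\sigma$, the mean value theorem gives
$$
\gamma_\sigma(z+v)\le\gamma_\sigma(z)+C'_\Lambda\frac{|v|}\sigma\gamma_{2\sigma}(z).
$$
Therefore
$$
d_j\le d_{j-1}+C'_\Lambda\frac{w_{j-1}+w_j}{\sigma_j}\;d_{j-1}*\gamma_{\sqrt3\sigma_j}.
$$
Taking suprema and iterating, $\|d_n\|_\infty\le e^{C'_\Lambda\Lambda}\|d_0\|_\infty\le e^{C'_\Lambda\Lambda}/\sigma_0$. Integrating over $[-w_n,w_n]$ finishes the proof. ∎

The proof of the theorem has four steps. Conditioning on the memory trajectory and working at all dyadic scales are ideas from streaming lower bounds (Braverman et al., 2020). Freezing coefficients on a final window follows Fournier and Printems (2010).

All bounds below are uniform in the machine, so we condition on $\Theta$ and treat the machine as deterministic. Put $S_t=(X_t,m_t)$ and
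$$
\mathcal S=\{|Y_L-\hat y(S_L)|\le\varepsilon\},\qquad \Delta_j=2^{-j}L,\qquad \rho_j=\Delta_j^{7/4}+\varepsilon^{1/2}\Delta_j .
$$
Fix integers $1\le j_0\le J$ with $\Delta_J\ge\varepsilon$. The index $j$ ranges over $j_0,\dots,J$. Let $\mathcal T=\Delta_J\mathbb Z\cap(L/2,L]$.

For $t\in\mathcal T$, let $\xi_{t,j}=Y_t-Y_{t-\Delta_j}$. Let $\operatorname{med}_{t,j}(S_{t-\Delta_j},S_t)$ be a conditional median of $\xi_{t,j}$ given that pair, with $\operatorname{med}_{t,j}$ an everywhere defined Borel function. Define the event
$$
B_{t,j}=\{|\xi_{t,j}-\operatorname{med}_{t,j}(S_{t-\Delta_j},S_t)|>\rho_j\}.
$$

**Step 1: success forces accuracy on most windows.** Take any deterministic partition of $[0,L]$, and let $\mathcal G$ be generated by $S$ at its points. Given $X$ at these points, the pieces of the path are independent bridges. By Definition 3.1, prescribing the memory at these points imposes one separate constraint on each piece. Hence the pieces remain independent given $\mathcal G$, and the conditional law of each depends only on $S$ at its two endpoints.

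Write $Q(\xi;\rho)=\sup_z\mathbb P(z\le\xi\le z+\rho)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that independent variables satisfy
$$
Q\Big(\sum_k\xi_k;\rho\Big)\le C\Big(\sum_k(1-Q(\xi_k;\rho))\Big)^{-1/2}
$$
with an absolute constant $C$. An interval of mass greater than $1/2$ contains every median, so
$$
1-Q(\xi;\rho)\ge\tfrac12\,\mathbb P(|\xi-\operatorname{med}\xi|>\rho).
$$

Fix $j$ and a residue class $\mathcal T'\subset\mathcal T$ modulo $\Delta_j$. The windows $[t-\Delta_j,t]$ with $t\in\mathcal T'$ are consecutive. Complete them to a partition of $[0,L]$, and put $\Sigma=\sum_{t\in\mathcal T'}\mathbb P(B_{t,j}\mid\mathcal G)$. The estimate $\hat y(S_L)$ is $\mathcal G$-measurable. Covering an interval of length $2\varepsilon$ by intervals of length $\rho_j$, we obtain
$$
\mathbb P(\mathcal S\mid\mathcal G)\le C(1+\varepsilon/\rho_j)\Sigma^{-1/2}.
$$
Since $|\mathcal T'|\le2^j$ and $\min\{a,b\}\le a^{1/3}b^{2/3}$,
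$$
\sum_{t\in\mathcal T'}\mathbb P(\mathcal S\cap B_{t,j}\mid\mathcal G)\le\min\{\Sigma,\,2^j\mathbb P(\mathcal S\mid\mathcal G)\}\le C\big(2^j(1+\varepsilon/\rho_j)\big)^{2/3}.
$$
There are $\Delta_j/\Delta_J$ residue classes, and $\varepsilon/\rho_j\le\varepsilon^{1/2}/\Delta_j$. Thus
$$
\Delta_J\sum_{t\in\mathcal T}\mathbb P(\mathcal S\cap B_{t,j})\le C\big(\Delta_j^{1/3}+(\varepsilon/\Delta_j)^{1/3}\big). \tag{10}
$$

**Step 2: linearization.** Put $v_t=\nabla_xf(t,X_t)$, and define $R_{t,j}$ by
$$
\xi_{t,j}=\int_{t-\Delta_j}^tf(u,X_t)\,du+v_t\cdot\int_{t-\Delta_j}^t(X_u-X_t)\,du+R_{t,j}. \tag{11}
$$
By (A2),
$$
|R_{t,j}|\le C\int_{t-\Delta_j}^t\big(t-u+|X_u-X_t|\big)|X_u-X_t|\,du,
$$
so $\mathbb E|R_{t,j}|\le C\Delta_j^2$. The event $B'_{t,j}=\{|R_{t,j}|>\rho_j\}$ therefore satisfies
$$
\mathbb P(B'_{t,j})\le C\Delta_j^{1/4}. \tag{12}
$$

**Step 3: each memory value covers little probability.** Fix $\nu>0$ and $t\in\mathcal T$. Let $E_t$ be the event that $|v_t|>\nu$ and that neither $B_{t,j}$ nor $B'_{t,j}$ occurs for any $j$.

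Condition on $X_t=x$, where $v=\nabla_xf(t,x)$ has $|v|>\nu$. Set
$$
e=v/|v|,\qquad G=\int_0^te\cdot(X_u-x)\,du,\qquad \mathcal H_j=\sigma(X_u:u\le t-\Delta_j).
$$
Given $\mathcal H_j$, the remaining path is a Brownian bridge of duration $\Delta_j$. Hence $G$ is conditionally Gaussian with variance $\sigma_j^2=\Delta_j^3/12$.

For each fixed $i\in\{1,\dots,M\}$, the variable
$$
c_j^i=\int_0^{t-\Delta_j}e\cdot(X_u-x)\,du+\frac1{|v|}\Big(\operatorname{med}_{t,j}\big(S_{t-\Delta_j},(x,i)\big)-\int_{t-\Delta_j}^tf(u,x)\,du\Big)
$$
is $\mathcal H_j$-measurable. We do not condition on $m_t$ here. By (11), on $E_t\cap\{m_t=i\}$ we have $|G-c_j^i|\le w_j:=2\rho_j/\nu$ for all $j$. Since $\Delta_J\ge\varepsilon$,
$$
\sum_{j=j_0+1}^J\frac{w_{j-1}+w_j}{\sigma_j}\le\frac C\nu\sum_{j=j_0}^J\big(\Delta_j^{1/4}+(\varepsilon/\Delta_j)^{1/2}\big)\le\frac C\nu,\qquad w_J\le\frac C\nu\Delta_J^{3/2}.
$$
Apply Lemma C.1, sum over $i$, and integrate over $x$. This gives
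$$
\mathbb P(E_t)\le C_\nu M(\Delta_J/\Delta_{j_0})^{3/2}. \tag{13}
$$

**Step 4: choice of scales.** For every $t\in\mathcal T$,
$$
\mathcal S\subset E_t\cup\{|v_t|\le\nu\}\cup\bigcup_j\big((\mathcal S\cap B_{t,j})\cup B'_{t,j}\big).
$$
Sum over $t$ with weight $\Delta_J$, and use (10), (12) and (13). The sums over $j$ are geometric, so
$$
\frac L2\mathbb P(\mathcal S)\le C\Delta_{j_0}^{1/4}+\Delta_J\sum_{t\in\mathcal T}\mathbb P(|v_t|\le\nu)+C\Big(\frac\varepsilon{\Delta_J}\Big)^{1/3}+C_\nu M\Big(\frac{\Delta_J}{\Delta_{j_0}}\Big)^{3/2}. \tag{14}
$$

First choose $j_0$ so that the first term is below $\kappa L/8$.

The function $t\mapsto\mathbb P(|v_t|\le\nu)$ is upper semicontinuous. As $J\to\infty$, the upper limit of the second term is therefore at most $\int_0^L\mathbb P(|v_t|\le\nu)\,dt$. By (A2), this integral tends to zero with $\nu$. Choose $\nu$ so that the second term is below $\kappa L/8$ for all large $J$.

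Finally, take $\varepsilon=cM^{-2/3}$ with $c<1$ small, and choose $J$ with
$$
\sqrt c\,M^{-2/3}\le\Delta_J<2\sqrt c\,M^{-2/3}.
$$
As $c\to0$, we have $J\to\infty$ uniformly in $M$. The last two terms of (14) are $O(c^{1/6})$ and $O(c^{3/4})$, also uniformly in $M$. For small enough $c$, we conclude that $\mathbb P(\mathcal S)\le\kappa$. ∎

### C.2 Proof of Proposition 4.2

The counter lies in $\ell\mathbb Z$ and satisfies $|\hat Y_t|\le K+N\ell$. It thus takes at most $M/4+2N+1\le M$ values. Its update has the form required by Definition 3.1.

The variables
$$
D_k=\ell\lfloor\eta_k/\ell+U_k\rfloor-(Y_{t_{k+1}}-Y_{t_k})
$$
are martingale differences for the filtration that reveals $U_k$ and the path on $[t_k,t_{k+1}]$ at step $k$. Since $f$ is Lipschitz in $x$,
$$
\Big\|Y_{t_{k+1}}-Y_{t_k}-\int_{t_k}^{t_{k+1}}f(u,X_{t_k})\,du\Big\|_q\le C_qN^{-3/2}.
$$
By conditional Jensen, the same bound holds, up to a factor of two, with $\eta_k$ in place of the integral. Hence $\|D_k\|_q\le\ell+C_qN^{-3/2}\le C_q/M$. The BDG and Minkowski inequalities give
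$$
\Big\|\max_k\Big|\sum_{i\le k}D_i\Big|\Big\|_q\le C_q\sqrt N/M\le C_qM^{-2/3}.
$$
Between the update at $t_k$ and time $t_{k+1}$, the difference $\hat Y_t-Y_t$ is within $K/N$ of $\sum_{i\le k}D_i$. ∎

### C.3 Proof of Theorem 3.1

**The upper bound.** For $M<32$, use the uniform policy and enlarge $C$. Otherwise fix $b^*\in\mathcal B$, run Algorithm 1, and play
$$
\pi_s=\Gamma_{s,X_s}\big(g(s,X_s,\hat Y_s-b^*)\big).
$$
Set $e_*=\sup_s|Y_s-\hat Y_s|$ and $A(z)=\int_0^T|\partial_yg(s,X_s,Y_s-b^*+z)|^2ds$. Absolute continuity and Cauchy–Schwarz give
$$
\int_0^T|g(s,X_s,\hat Y_s-b^*)-g(s,X_s,Y_s-b^*)|^2\,ds\le e_*\int_{|z|\le e_*}A(z)\,dz .
$$
Using (6), (4), (3), Hölder's inequality and (7) in turn,
$$
J_0^*-J_0^\pi\le\mathcal D(\pi,b^*)\le C\int_{\mathbb R}\|e_*\mathbf 1_{\{e_*\ge|z|\}}\|_4\,\|A(z)\|_4\,dz\le C\int_{\mathbb R}\min\Big\{\|e_*\|_4,\frac{\|e_*\|_{12}^3}{z^2}\Big\}\,dz .
$$
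By Proposition 4.2, the last integral is at most $CM^{-4/3}$.

**The memoryless case.** Define the optimal mean drift
$$
\mu^*(s,x,y)=\nabla_pH(s,x,g(s,x,y)).
$$
It is locally absolutely continuous in $y$. Call $b$ *inert* if $\mu^*(s,x,\cdot)$ is constant on $I_s-b$ for almost every $(s,x)$.

Suppose some $b^*\in\mathcal B$ is inert, and let $y_s$ be the midpoint of $I_s$. We have $Y_s\in\overline{I_s}$, and by (4) a Gibbs density is determined by its mean drift. The memoryless policy $\Gamma_{s,X_s}(g(s,X_s,y_s-b^*))$ therefore has $\mathcal D(\pi,b^*)=0$. It is optimal by (6).

**The lower bound.** Now suppose that no element of $\mathcal B$ is inert. Assume, for a contradiction, that there are $M_n$-state policies $\pi^n$ with
$$
M_n^{4/3}(J_0^*-J_0^{\pi^n})\to0.
$$
We do not require $M_n\to\infty$. Let $b_n$ attain the first maximum in (6) for $\pi^n$. Then $\Phi(b_n)\to J_0^*$ and $M_n^{4/3}\mathcal D(\pi^n,b_n)\to0$. Along a subsequence, $b_n\to b^*\in\mathcal B$.

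Choose $\varepsilon_n>0$ with $\varepsilon_nM_n^{2/3}\to0$ and $\mathcal D(\pi^n,b_n)/\varepsilon_n^2\to0$. Pinsker's inequality gives
$$
\mathbb E^{\pi^n}\int_0^T|\mu_s^{\pi^n}-\mu^*(s,X_s,Y_s-b_n)|^2\,ds\le C\,\mathcal D(\pi^n,b_n).
$$
By Markov's inequality and (3),
$$
\int_0^T\mathbb P\big(|\mu_s^{\pi^n}-\mu^*(s,X_s,Y_s-b_n)|>\varepsilon_n\big)\,ds\to0. \tag{15}
$$

We now recover $Y_s$ from the drift that the policy chooses. Since $b^*$ is not inert, $\partial_y\mu^*$ exists and is nonzero on a subset of $\{(s,x,y):y+b^*\in I_s\}$ of positive measure. At each point of this subset, for some integer $k$,
$$
|\mu^*(s,x,y')-\mu^*(s,x,y)|\ge|y'-y|/k\qquad\text{whenever }|y'-y|\le1/k. \tag{16}
$$
By countable additivity, there are a single $k$, a closed interval $I'$ of length $1/k$, and a Borel set $E$ of positive measure whose points satisfy (16), $y\in I'$ and $y+b^*\in I_s$.

Let $y_s^n$ be the smallest minimizer over $I'$ of $y'\mapsto|\mu^*(s,X_s,y')-\mu_s^{\pi^n}|$. For fixed $s$, it is a measurable function of $X_s$, the memory state and the seed. Suppose that $(s,X_s,Y_s-b_n)\in E$ and that the event in (15) fails. Then
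$$
|\mu^*(s,X_s,y_s^n)-\mu^*(s,X_s,Y_s-b_n)|\le2\varepsilon_n,
$$
and (16) gives $|Y_s-b_n-y_s^n|\le2k\varepsilon_n$. By Theorem 4.1, the probability of this last inequality tends to zero for every $s>0$. Dominated convergence and (15) imply
$$
\int_0^T\mathbb P\big((s,X_s,Y_s-b_n)\in E\big)\,ds\to0.
$$

On the other hand, this integral is at least $\int_E\varrho(s,x,y+b_n)\,ds\,dx\,dy$. Translations are continuous in $L^1$, so that lower bound converges to $\int_E\varrho(s,x,y+b^*)\,ds\,dx\,dy$. The limit is positive by Lemma A.2, a contradiction.

Hence $\inf_MM^{4/3}\mathcal R_M>0$. The two alternatives exclude each other, because the second implies $\mathcal R_1>0$. ∎

### C.4 Proof of Proposition 3.2

**Sufficiency.** If the OCE equals the expectation for every policy, we may replace $\varphi$ by the identity. Then $p^y$ in (5) does not depend on $y$. Every $b$ is inert, and the first alternative holds.

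**Necessity.** Suppose the first alternative holds. By Section C.3, some $b^*\in\mathcal B$ is inert. The covariance assumption makes $H$ strictly convex in $p$, so $\nabla_pH$ is injective. Thus $p_s^{-b^*}$ is a function of $(s,X_s)$ alone. Splitting the integrals in (5) at $T/2$ gives
$$
\varphi(Z-b^*)=A_1+A_2,
$$
where $A_1$ depends only on the path on $[0,T/2]$ and $A_2$ only on the path on $[T/2,T]$.

Condition on $(X_{T/2},X_T)=(x,x')$, and put $\psi(z)=\varphi(z+e^{-\delta T}h(x')-b^*)$. The two halves of the path are independent bridges. Their rewards $\xi_1,\xi_2$ have as supports two nondegenerate intervals whose sum is $\overline{I_T}$. Take independent copies of both bridges, with rewards $\xi_1',\xi_2'$. For almost every $(x,x')$, the additive decomposition yields
$$
\psi(\xi_1+\xi_2)+\psi(\xi_1'+\xi_2')=\psi(\xi_1+\xi_2')+\psi(\xi_1'+\xi_2)\quad\text{a.s.}
$$
By continuity, this holds throughout the supports. Every $z\in I_T$ is a sum of interior points of the two supports, so $\psi(z+\eta)+\psi(z-\eta)=2\psi(z)$ for small $\eta$. Concavity then makes $\psi$ affine near $z$.

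Since $h$ is continuous, $R=I_T+e^{-\delta T}h(\mathbb R^d)$ is an open interval, and it is covered by the intervals $I_T+e^{-\delta T}h(x')$ for $x'$ in any dense set. Hence $\varphi$ is affine on $R-b^*$, say with slope $\lambda$. Theorem 4.1 shows that $Y_T$ has no atoms, so $Z\in R$ almost surely under every policy.

For the optimal Gibbs policy associated with $b^*$, the function $b\mapsto b+\mathbb E^\pi\varphi(Z-b)$ is maximal at $b^*$. Its derivative there is $1-\lambda$, so $\lambda=1$. The concave function $\varphi(z)-z$ is therefore constant on the open interval $R-b^*$, and must equal its maximum, zero. Consequently, for every policy,
$$
\mathbb E^\pi Z=b^*+\mathbb E^\pi\varphi(Z-b^*)\le\operatorname{OCE}^\pi_\varphi(Z)\le\mathbb E^\pi Z .
$$

Finally, suppose $\varphi(z)<z$ for all $z\ne0$. The variable $Z$ is not almost surely constant, by Theorem 4.1 with $M=1$. The supremum defining the OCE is attained, so $\operatorname{OCE}^\pi_\varphi(Z)<\mathbb E^\pi Z$. The second alternative therefore holds. ∎
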